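# Radius Factors Decide How Much Memory a Self-adaptive Trust Region Algorithm with Non-monotonic Wolfe Search Can Tolerate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Wu, Zhou, Li and Sun takes a non-monotonic Wolfe step at every iteration and multiplies the trust region radius by an R-function $\mathcal R$ of the reduction ratio. Its convergence proof assumes that the trial steps are bounded by a multiple of the gradient norm. We determine when this assumption can be dropped, keeping a compact level set, a Lipschitz gradient and bounded model matrices. Let $N$ be the memory, $a=\mathcal R(0^-)$, $\beta_2=\mathcal R(+\infty)$ and $\nu=(N+1)\log\beta_2/\log(\beta_2/a)$. For non-decreasing weights $\eta_k$ and non-integer $\nu$, the property $\liminf\|g_k\|=0$ is guaranteed if and only if $\sum(1-\eta_k)^{\lfloor\nu\rfloor}=\infty$. Integer $\nu$ is also settled, in one subcase under a one-sided Lipschitz condition on $\mathcal R$. For the maximum rule $\eta_k\equiv1$ the criterion is $a\beta_2^N\le1$. The counterexamples use exact Hessians and exact sub-problem solutions. For the maximum rule with long enough memory, failure occurs even with ordinary backtracking, from an open set of initial data.

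**Key words:** non-monotonic, self-adaptive, trust region, Wolfe line search, non-convergence

## 1. INTRODUCTION

This paper concerns the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

with $f$ continuously differentiable. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. A trust region method obtains its trial step $d_k$ from

$$\min\ \phi_k(d)=f_k+g_k^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad\|d\|\le\Delta_k,\tag{2}$$

where $B_k$ is symmetric and the norm is Euclidean. We put $pred_k=f_k-\phi_k(d_k)$.

Nocedal and Yuan [1] searched along a rejected trial step instead of solving (2) again. Gertz [2] made a Wolfe search at every iteration. Hei [3] let the factor in the radius update vary with the reduction ratio through an R-function.

Grippo, Lampariello and Lucidi [4] compared a new function value with the largest recent one. Ahookhosh and Amini [5] tempered this maximum by a weight $\eta_k\in[0,1]$:

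$$F_k=\max_{0\le j\le\min\{k,N\}}f_{k-j},\qquad R_k=\eta_kF_k+(1-\eta_k)f_k.\tag{3}$$

Wu, Zhou, Li and Sun [6] combined these devices. They proved $\liminf\|g_k\|=0$ for bounded $B_k$, assuming in addition that

$$\sup_k\|d_k\|/\|g_k\|<\infty.\tag{4}$$

Such hypotheses are usual for non-monotonic line searches. The general theory of Grapiglia and Sachs [7] contains (4), and Dai [8] relaxes it to a growth bound on $\|d_k\|$. The algorithm of [6], however, does nothing to enforce (4). When $B_k$ is indefinite, an exact solution of (2) has length $\Delta_k$, and $\Delta_k$ is not capped. Monotonic trust region methods that stay put at a rejected step need no such hypothesis, for a wide class of radius rules; see Rieussec and Bastin [9].

We therefore ask whether the radius update of [6] can do the work of (4). The answer depends on the number

$$\nu=(N+1)\frac{\log\beta_2}{\log(\beta_2/a)},\tag{5}$$

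where $a$ and $\beta_2$ are the limits of the R-function at $0^-$ and $+\infty$. A very long trial step can be almost orthogonal to the gradient. A Wolfe step along it may give back all but a fraction $1-\eta_k$ of the recent progress. The radius update can sustain about $\nu$ such steps in each window of $N+1$ iterations.

Under assumptions (H1)–(H3) below, for non-decreasing weights and non-integer $\nu$, we prove that convergence is guaranteed exactly when $\sum(1-\eta_k)^{\lfloor\nu\rfloor}=\infty$. Theorem 8 gives the full statement, including integer $\nu$. To our knowledge, this dependence of the admissible weights on the radius factors is new.

Counting iterations through the logarithm of the radius is an idea of Powell [10]. The quotient of logarithms in (5) also governs probabilistic direct search, in the convergence theory of Gratton, Royer, Vicente and Zhang [11] and the non-convergence theory of Huang and Zhang [12]. Yuan [13] constructed a cycling trust region run, but it has a stationary cluster point. Our examples have none.

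## 2. THE ALGORITHM

**Definition 1** Let $c_1\in(0,1)$. An *R-function* is a non-decreasing function $\mathcal R$ on $\mathbb R$ with limits $\beta_1>0$ at $-\infty$ and $\beta_2<\infty$ at $+\infty$, such that $\sup_{t<c_1}\mathcal R(t)<1<\mathcal R(c_1)$.

This includes the R-functions of [3, 6] and the classical rule of halving and doubling. Put $a=\sup_{t<0}\mathcal R(t)$ and $m=N+1$. Then $0<\nu<m$, and

$$a^j\beta_2^{m-j}=(\beta_2/a)^{\nu-j}.\tag{6}$$

**Definition 2** The pair $(\mathcal R,N)$ is *critical* if $\nu$ is an integer, $\nu\ge2$, and $\mathcal R$ attains the value $\beta_2$. The *exponent* $r$ is $\nu$ for a critical pair. Otherwise it is the largest integer strictly below $\nu$.

Thus $0\le r\le N$, and $r=\lfloor\nu\rfloor$ when $\nu$ is not an integer. We use the convention $0^0=1$.

**Algorithm 1** ([6])

*Step 1* Choose $x_0$, $\Delta_0>0$, an integer $N\ge0$, weights $\eta_k\in[0,1]$, and constants $0<\beta<\gamma<1$, $0<\tau\le\frac12$. Set $k=0$.

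*Step 2* If $g_k=0$, stop.

*Step 3* Choose $B_k$, and $d_k$ with $\|d_k\|\le\Delta_k$, such that

$$\min\{pred_k,\,-g_k^Td_k\}\ge\tau\|g_k\|\min\{\Delta_k,\|g_k\|/\|B_k\|\}.\tag{7}$$

*Step 4* Set $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k>0$ satisfies

$$f_{k+1}\le R_k+\beta\alpha_kg_k^Td_k,\tag{8}$$

$$g_{k+1}^Td_k\ge\gamma g_k^Td_k.\tag{9}$$

*Step 5* Set $\rho_k=(R_k-f(x_k+d_k))/pred_k$ and $\Delta_{k+1}=\mathcal R(\rho_k)\Delta_k$. Increase $k$ by one and go to Step 2.

As in the analysis of [6], no particular formula for $B_k$ is imposed. A run *converges* if it stops or satisfies $\liminf\|g_k\|=0$.

## 3. CONVERGENCE ANALYSIS

**Assumption**

(H1) The level set $\{x:f(x)\le f_0\}$ is compact.

(H2) There is $b>0$ with $\|B_k\|\le b$ for all $k$.

(H3) $\nabla f$ is Lipschitz continuous on $\mathbb R^n$ with constant $L>0$.

These hold throughout this section. Put $f_*=\min f$ and $\theta_k=\min_{j\le k}(1-\eta_j)$.

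**Lemma 3** We have $f_k\le R_k\le F_k$ and $F_{k+1}\le F_k\le f_0$. If $\|g_k\|\ge\varepsilon>0$ and $\|d_k\|\le D$, then $f_{k+1}\le R_k-\delta$, where

$$\delta=\delta(\varepsilon,D)=\frac{\beta(1-\gamma)\tau^2\varepsilon^2}{L}\min\Big\{1,\frac{\varepsilon}{bD}\Big\}^2.$$

**Proof.** The first assertions follow from (3) and (8). By (9) and (H3), $(1-\gamma)|g_k^Td_k|\le L\alpha_k\|d_k\|^2$. Hence

$$R_k-f_{k+1}\ge\frac{\beta(1-\gamma)}L\Big(\frac{g_k^Td_k}{\|d_k\|}\Big)^2.$$

Since $\|d_k\|\le\min\{\Delta_k,D\}$, (7) gives $|g_k^Td_k|/\|d_k\|\ge\tau\varepsilon\min\{1,\varepsilon/(bD)\}$. ∎

Fix $D>0$ no smaller than the diameter of the level set. Call step $k$ *long* if $\|d_k\|>D$, and *short* otherwise. Define

$$V_k=\log\max\{1,\Delta_k/(aD)\}\ge0.$$

Every step satisfies $V_{k+1}\le V_k+\log\beta_2$. At a long step, $\Delta_k>D$ and $f(x_k+d_k)>f_0\ge R_k$, so $\rho_k<0$. Therefore

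$$V_{k+1}\le V_k+\log a\quad\text{at every long step.}\tag{10}$$

**Lemma 4** Let $\lambda>1$ and $j\in\{0,\dots,N\}$ satisfy $a^{j+1}\lambda^{N-j}<1$. There are positive integers $P,A$, depending only on $a,\lambda,j,N$, with the following property. Suppose that $\|g_k\|\ge\varepsilon$ and $V_{k+1}\le V_k+\log\lambda$ for $0\le k<JP$. Then at least $(J-V_0)/A$ of the indices $s=0,P,\dots,(J-1)P$ satisfy

$$F_{s+P}\le F_s-\theta_{s+P}^{\,j}\,\delta.\tag{11}$$

**Proof.** Choose $P\ge3m$ so large that

$$\frac Pm\log(a^{j+1}\lambda^{N-j})+3(j+1)\log(\lambda/a)\le-1.\tag{12}$$

Fix $s$. Mark an index $i\in[s+m,s+P]$ if the $j+1$ steps $i-j-1,\dots,i-1$ are all long.

If $i$ is unmarked, one of these steps, say $l\ge s$, is short. Lemma 3 gives $F_s-f_{l+1}\ge\delta$. For every $k\ge s$, (8) and $F_k\le F_s$ give

$$F_s-f_{k+1}\ge(1-\eta_k)(F_s-f_k).$$

Applying this at most $j$ times yields $F_s-f_i\ge\theta_{s+P}^j\delta$. So (11) holds whenever $[s+m,s+P]$ contains $m$ consecutive unmarked indices.

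Suppose that (11) fails. Then the first marked index is below $s+2m$, the last is above $s+P-m$, and successive marked indices $i<i'$ satisfy $i'-i\le m$. Among the steps $i,\dots,i'-1$, the number of long ones is at least

$$\min\{i'-i,\,j+1\}\ge(i'-i)(j+1)/m.$$

Hence at least $(P-3m)(j+1)/m$ of the steps $s,\dots,s+P-1$ are long. By (10) and (12), $V_{s+P}\le V_s-1$.

If (11) holds for exactly $J'$ of the $J$ indices, it follows that

$$0\le V_{JP}\le V_0+J'P\log\lambda-(J-J').$$

Take $A=\lceil1+P\log\lambda\rceil$. ∎

**Theorem 5** Suppose that (H1)–(H3) hold.

(i) If $\sum_k\theta_k^r=\infty$, the run converges.

(ii) If $\eta_k\le\eta<1$ for all $k$, and $\|g_k\|\ge\varepsilon$ for $0\le k<T$, then

$$T\le C\Big(1+V_0+\frac{f_0-f_*}{(1-\eta)^{\lfloor\nu\rfloor}\,\delta(\varepsilon,D)}\Big),$$

where $C$ depends only on $a,\beta_2,N$.

**Proof.** By (6), Lemma 4 applies with $j=\lfloor\nu\rfloor$ and $\lambda=\beta_2$. Taking $J=\lfloor T/P\rfloor$ and summing (11) proves (ii).

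For (i), suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. Assume first that Lemma 4 applies with $j=r$. Then the $l$-th index $s$ satisfying (11) has $s+P\le P(\lceil V_0\rceil+Al)$, so

$$\delta\sum_{l\ge1}\theta^{\,r}_{P(\lceil V_0\rceil+Al)}\le f_0-f_*.$$

Since $\theta_k$ is non-increasing, $\sum\theta_k^r<\infty$, a contradiction. This covers $r=\lfloor\nu\rfloor$. Two cases remain, both with $r=\nu-1$.

*Case 1: $\mathcal R$ does not attain $\beta_2$.* If $\Delta_k<aD/\beta_2$, then $V_{k+1}=0$. Otherwise (7) bounds $pred_k$ below by a positive constant. Then $\rho_k\le(f_0-f_*)/pred_k\le t$ for a constant $t\ge1$. Put $\lambda=\mathcal R(t)\in(1,\beta_2)$. We have $V_{k+1}\le V_k+\log\lambda$ for all $k$, and $a^\nu\lambda^{m-\nu}<1$. So Lemma 4 applies with $j=r$.

*Case 2: $\nu=1$, that is, $a\beta_2^N=1$.* If the steps $s,\dots,s+N$ are all short, Lemma 3 gives $F_{s+m}\le F_s-\delta$. This happens for only finitely many multiples $s$ of $m$. For the other multiples, (10) gives $V_{s+m}\le V_s$. Hence the radii have an upper bound $D'$. Lemma 3 now gives $F_{s+m}\le F_s-\delta(\varepsilon,D')$ for every $s$, which is impossible. ∎

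In particular, (4) is unnecessary whenever $\sup_k\eta_k<1$.

## 4. NON-CONVERGENCE ANALYSIS

A *Newton run* is a run in which $B_k=\nabla^2f(x_k)$, the step $d_k$ is a global minimizer of (2) of least norm, and $\alpha_k=1$ whenever this value satisfies (8) and (9). The functions constructed below are coercive and have bounded Hessians, so their Newton runs satisfy (H1)–(H3). Only two kinds of sub-problem will occur.

**Lemma 6** (i) Suppose that $B_k$ is positive semidefinite, $g_k\ne0$ lies in its range, and $\|B_k^+g_k\|\le\Delta_k$, where $B_k^+$ is the pseudo-inverse. Then the least-norm minimizer of (2) is $d_k=-B_k^+g_k$, and $-g_k^Td_k=2\,pred_k$.

(ii) Suppose that $g_k=\lambda e$ and $B_k=-\lambda\bar e\bar e^T$, with $\lambda>0$ and $e,\bar e$ orthonormal, and that $\Delta_k\ge1$. Then the minimizers are $d_k=-e\pm\sqrt{\Delta_k^2-1}\,\bar e$. They satisfy $g_k^Td_k=-\lambda$ and $pred_k=\lambda(\Delta_k^2+1)/2$.

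In both cases (7) holds.

**Proof.** Part (i) is standard, and (7) follows from $g_k^TB_k^+g_k\ge\|g_k\|^2/\|B_k\|$. In (ii), a feasible $d$ with $e^Td=z$ satisfies

$$\phi_k(d)-f_k\ge\lambda(z+z^2/2-\Delta_k^2/2)\ge-\lambda(1+\Delta_k^2)/2.$$

Equality holds only for the stated vectors. Here (7) follows from $\|g_k\|=\|B_k\|=\lambda$. ∎

For critical pairs only, we need the condition

$$a-\mathcal R(t)=O(|t|)\quad\text{as }t\uparrow0.\tag{13}$$

It holds for all piecewise Lipschitz R-functions.

**Lemma 7** Let $r\ge1$, and assume (13) if the pair is critical. There are $\sigma>0$ and $K_0\ge1$ such that for every integer $K\ge K_0$ there exist a coercive $f\in C^\infty(\mathbb R^{r+1})$ with bounded Hessian, a point $x_0$ and a number $\varepsilon_0>0$ with the following property. For all non-decreasing weights with $\sum_{k\ge K}\theta_k^r\le\sigma$, some Newton run from $x_0$ with $\Delta_0=1$ has $\|g_k\|\ge\varepsilon_0$ for all $k$.

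**Proof.** Put $q=m-r\ge1$. After $K$ initial steps, the run will repeat a cycle of $q$ descending steps and $r$ climbing steps. In the critical case, a sparse set of cycles omits one climbing step, which makes the radius grow.

*Constants.* For a non-critical pair, $r<\nu$. By (6) we can choose $t_-<0$ and $t_+\ge1$ with

$$\kappa=\mathcal R(t_-)^r\,\mathcal R(t_+)^q>1.$$

For $c=1,2,\dots$ put $r_c=r$ and $G_c=\kappa^{c-1}$.

For a critical pair, choose $t_+\ge1$ with $\mathcal R(t_+)=\beta_2$. By (13), choose $C_0>0$ with $\mathcal R(t)\ge a(1-C_0|t|)$ for all $t<0$. Put $r_c=r-1$ if $c$ is a cube, and $r_c=r$ otherwise. Put $G_c=a^{-\lfloor(c-1)^{1/3}\rfloor}$.

In both cases $\sum1/G_c<\infty$. Define

$$\mu=\frac1{2t_+(m+2)^2},\qquad\xi=\frac\mu{27r},\qquad\Lambda_c=\tfrac12\beta_1^r\,\mathcal R(t_+)^KG_c,\qquad S=\sum_c\frac1{\Lambda_c}.$$

Since $S\to0$ as $K\to\infty$, we can choose $K_0$ so that $K\ge K_0$ implies

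$$6rS\le\xi,\qquad 6S\le|t_-|\ \ \text{(non-critical case)},\qquad12rC_0S\le1\ \ \text{(critical case)}.\tag{14}$$

Choose $\sigma\in(0,1)$ with $q(\sigma+3\sigma^{1/2}+\sigma^{1/r})\le\xi/2$.

*The function.* Let $e_0,\dots,e_r$ be the coordinate vectors. Define the nodes

$$p_i=e_1+\dots+e_i\quad(0\le i\le r),\qquad p_{r+i}=-(q-i)e_0\quad(1\le i\le q),$$

$$w_j=p_r-(K-j)e_0\quad(0\le j\le K).$$

In the critical case add the node $p'=p_{r-2}+2e_{r-1}$. Apart from $p_m=p_0=0$ and $w_K=p_r$, these are distinct integer points. We call $p_r$ and $p'$ the *top* nodes.

To the node $p_i$ with $0\le i<r$ attach the quadratic

$$Q(x)=H_i+y_i-\tfrac12y_{i+1}^2,\qquad y=x-p_i,$$

where $H_0=-q$ and $H_i=0$ for $i\ge1$. To each remaining node $p$ attach

$$Q(x)=H_p+\tfrac12\mu_p\big(\|x-p^+\|^2-\|p-p^+\|^2\big),\tag{15}$$

with the following data.

| node $p$ | level $H_p$ | target $p^+$ | curvature $\mu_p$ |
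|---|---|---|---|
| $w_j$, $0\le j<K$ | $K-j$ | $w_{j+1}$ | $\gamma^j\mu$ |
| top nodes | $0$ | $p_{r+1}$ | $\mu$ |
| $p_{r+i}$, $1\le i<q$ | $-i$ | $p_{r+i+1}$ | $\gamma^i\mu$ |

Using smooth cut-offs, let $f$ equal the attached quadratic within distance $1/4$ of each node, and equal $\sqrt{1+\|x\|^2}$ at distance at least $1/3$ from all nodes. For each node in the table, $f(p^+)=H_p-1$, and $\|x-p\|<1/4$ implies $3/4\le\|x-p^+\|\le m+2$.

*Descending steps.* Let $x_k$ be either a node $p$ of the table, or a point at distance less than $1/4$ from a top node $p$ with $e_0^Tx_k\le0$ and $f_k\ge-\xi$. Suppose that $\Delta_k\ge\|x_k-p^+\|$. By Lemma 6(i), $d_k=p^+-x_k$, and

$$-g_k^Td_k=2\,pred_k\le\frac1{2t_+},\qquad R_k-f(p^+)\ge\frac12.$$

Thus $\rho_k\ge t_+$, and the unit step satisfies (8). It also satisfies (9), as the following cases show.

- On arrival at $p_r$, we have $g_{k+1}^Td_k=\mu(q-1)\ge0$.
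- On arrival at $p_0$, we have $g_{k+1}^Td_k=-e_0^Tx_k\ge0$.
- On arrival at $p_{r+1}$ when $q\ge2$, we have $g_{k+1}=-\gamma\mu e_0$ and $e_0^Td_k<0$.
- In all other cases $d_k=e_0$ and $g_{k+1}=\gamma g_k$.

Hence $x_{k+1}=p^+$.

*Climbing steps.* Let $0\le i<r$ and $x_k=p_i+y$, where $\|y\|\le2i\xi$ and $y_l=0$ for $l>i$. Suppose that $-q\le R_k\le N$ and $\Delta=\Delta_k\ge3/\xi$. Note that $3/\xi\ge162(m+2)^2$. By Lemma 6(ii) we may take

$$d_k=-e_i+\sqrt{\Delta^2-1}\,e_{i+1},\qquad g_k^Td_k=-1.$$

The trial point is far from all nodes, and $\Delta\le f(x_k+d_k)\le\Delta+m+2$. So the unit step violates (8), and

$$-6/\Delta\le\rho_k<0.\tag{16}$$

Let $p$ be $p_{i+1}$, or alternatively $p'$ if the pair is critical and $i=r-2$. We claim that for each $h\in[-\xi,0]$ there is a step length $\alpha\le3/\Delta$ satisfying (9) that leads to a point with value $h$ at distance less than $1/4$ from $p$.

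Put $\chi=e_{i+1}^Tp\in\{1,2\}$. For $|z|\le1/8$, the step length $\alpha=(\chi+z)/\sqrt{\Delta^2-1}$ is at most $3/\Delta\le\xi$. It leads to

$$x(z)=p+ze_{i+1}+(y-\alpha e_i),\qquad\|y-\alpha e_i\|\le(2i+1)\xi\le2r\xi<1/8.$$

If $p$ is not a top node, then $f(x(z))=z$ and $\nabla f(x(z))=e_{i+1}$. Take $z=h$. Then (9) holds, and the new offset from $p_{i+1}$ meets the conditions on $y$ for $i+1$.

If $p$ is a top node, then $Q(p+ze_{i+1})=\mu(\chi z+z^2/2)$. This is at least $\mu/9=3r\xi$ at $z=1/8$, and at most $-3r\xi$ at $z=-1/8$. Since $\|\nabla Q\|\le1$ on the ball, we get $f(x(1/8))>0$ and $f(x(-1/8))\le-\xi$. By continuity the value $h$ is attained. Condition (9) holds because

$$\nabla f(x(z))^Td_k\ge\mu\Big(\tfrac78\sqrt{\Delta^2-1}-(m+2)\Big)>0.$$

This proves the claim. No climbing step increases the coordinate $e_0^Tx$.

*The run.* Start at $x_0=w_0$. After $K$ descending steps,

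$$x_K=p_r,\qquad f_K=0,\qquad F_K\le N,\qquad\Delta_K\ge\mathcal R(t_+)^K.$$

In particular $R_k\le N$ for all $k\ge K$.

Cycle $c$ starts at an index $k_c$ near a top node, with value $h_c\in[-\xi,0]$. Here $k_1=K$ and $h_1=0$. The cycle makes $q$ descending steps, which end exactly at $p_0$. It then makes $r_c$ climbing steps, ending near $p_r$ if $r_c=r$ and near $p'$ otherwise. We show by induction that this is possible and that

$$\Delta_{k_c}\ge\tfrac12\mathcal R(t_+)^KG_c.\tag{17}$$

Descending steps enlarge the radius, and each climbing step multiplies it by at least $\beta_1$. So (17) and (14) keep all radii in cycle $c$ at least $\Lambda_c\ge3/\xi$.

Put $\vartheta_c=\theta_{K+c-1}$, so that $1-\eta_k\le\vartheta_c$ throughout the cycle. Define

$$u_0=h_c+q,\qquad u_{i+1}=\vartheta_cu_i+3/\Lambda_c.$$

For $0\le i<r_c$, let climbing step $i$ go from the value $h_c-u_i$ to the value $h_c-u_{i+1}$. Its index is $k=k_c+q+i\le k_c+N$, so $F_k\ge h_c$. Consequently

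$$R_k+\beta\alpha_kg_k^Td_k\ge h_c-\vartheta_cu_i-3/\Lambda_c=h_c-u_{i+1},$$

which is (8).

We must check that the prescribed values lie in $[-\xi,0]$. We have $0<u_i\le q\vartheta_c^i+3r/\Lambda_c$ and $h_{c+1}=h_c-u_{r_c}$. By monotonicity,

$$c\,\vartheta_c^r\le\sum_l\vartheta_l^r\le\sigma.$$

In the critical case $r\ge2$, so $\vartheta_c^{r-1}\le(\sigma/c)^{1/2}$. The sum of these bounds over the cubes is at most $3\sigma^{1/2}$. In both cases, then, every prescribed value is negative and at least

$$-q(\sigma+3\sigma^{1/2}+\sigma^{1/r})-3rS\ge-\xi.$$

It remains to prove (17) for $c+1$. For a non-critical pair, (14) and (16) give $\rho_k\ge t_-$ at each climbing step. So every cycle multiplies the radius by at least $\kappa$. For a critical pair, $a^r\beta_2^q=1$, and cycle $l$ multiplies the radius by at least

$$a^{r_l-r}(1-6C_0/\Lambda_l)^r.$$

The product over $l\le c$ is at least $G_{c+1}(1-6rC_0S)\ge G_{c+1}/2$. This completes the induction.

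Along the run, $\|g_k\|\ge\varepsilon_0=\frac34\min_p\mu_p$. ∎

**Theorem 8** Fix the parameters of Algorithm 1, with non-decreasing weights $\eta_k$. If $(\mathcal R,N)$ is critical, assume (13). The following statements are equivalent.

(i) Every run satisfying (H1)–(H3) converges, in every dimension.

(ii) Every Newton run converges on every coercive $f\in C^\infty(\mathbb R^{r+1})$ with bounded Hessian.

(iii) $\displaystyle\sum_{k=0}^\infty(1-\eta_k)^r=\infty$.

**Proof.** Theorem 5 shows that (iii) implies (i), and (i) clearly implies (ii). If (iii) fails, then $r\ge1$ and $\sum_{k\ge K}\theta_k^r\le\sigma$ for some $K\ge K_0$. By Lemma 7, (ii) fails. ∎

For example, halving and doubling with $N=10$ gives $\nu=5.5$. The weights $\eta_k=1-(k+1)^{-p}$, $p>0$, then guarantee convergence exactly when $p\le1/5$.

**Corollary 9** (i) Let $\eta_k\equiv1$. For every R-function, convergence under (H1)–(H3) is guaranteed if and only if $a\beta_2^N\le1$.

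(ii) Let $\nu$ not be an integer. Then the exponent $\lfloor\nu\rfloor$ in Theorem 5(ii) cannot be lowered, even for Newton runs on one fixed function at one fixed tolerance.

**Proof.** (i) By (6), $a\beta_2^N\le1$ means $\nu\le1$. In that case $r=0$, and Theorem 5 applies. The non-critical construction in Lemma 7 uses only that $r$ is an integer with $1\le r<\nu$. So for $\nu>1$ it can be carried out with $1$ in place of $r$, without (13).

(ii) We may assume $r=\lfloor\nu\rfloor\ge1$. Take the function of Lemma 7 with $K=K_0$. Given $\eta<1$, put $T=K+\lfloor\sigma(1-\eta)^{-r}\rfloor$. Apply the lemma with $\eta_k=\eta$ for $k<T$ and $\eta_k=1$ afterwards. The first $T\ge\sigma(1-\eta)^{-r}$ iterations use the constant weight $\eta$ and have $\|g_k\|\ge\varepsilon_0$. ∎

In Lemma 7 we selected the climbing step lengths from among the Wolfe steps. For the maximum rule with long enough memory, no selection is needed. Let $0<\omega_1\le\omega_2<1$. Call a line search *backtracking* if it obeys three rules:

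- It tries $\alpha=1$ first.
- It accepts the first trial that satisfies (8) and (9).
- While all trials so far violate (8), it follows the trial $\alpha$ by one in $[\omega_1\alpha,\omega_2\alpha]$.

Bisection and safeguarded interpolation are examples.

**Theorem 10** Let $\eta_k\equiv1$, $N\ge2$ and $\omega_1a\beta_2^N>1$. There are a coercive $f\in C^3(\mathbb R^2)$ with bounded Hessian and a non-empty open set of pairs $(x_0,\Delta_0)$ from which every Newton run with a backtracking line search has $\inf_k\|g_k\|>0$.

**Proof.** Put $\ell=1/\omega_1$. Choose $t_-<0$ and $t_+\ge1$ with $\kappa=\mathcal R(t_-)\mathcal R(t_+)^N>\ell$. Below we first fix $\mu>0$ small and then $W$ large. Write $x=(u,v)$ and $\psi(u)=\mu(u^2/2-(N-1)u)$. Prescribe $f$ on the following sets.

| set | formula for $f$ |
|---|---|
| $U_0=\{u^2+v^2\le1/16\}$ | $-N+\mu^{N+1}(u-v^2/2)$ |
| $U_j=\{\lvert u-j\rvert\le1/4,\ \lvert v\rvert\le\ell+1\}$, $1\le j<N$ | $j-N+\frac12\mu^{N+1-j}\big((u-j+1)^2+v^2\big)$ |
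| $U_N=\{\lvert u\rvert\le1/4,\ 1\le\lvert v\rvert\le\ell+1\}$ | $\psi(u)+(\lvert v\rvert-\ell)_+^4$ |

Blend each formula with $\sqrt{1+\|x\|^2}$ by a smooth cut-off with values in $[0,1]$, equal to one near $U_j$ and supported within distance $1/8$ of it. Then

$$f(u,v)\ge1\quad\text{if }u\le0\text{ and }|v|\ge\ell+1.\tag{18}$$

*Descent.* Let an iterate lie in $U_N$, with $u<0$, value $h\le N\mu$ and radius at least $\beta_1W$. Then $h>0$, and $z=(|v|-\ell)_+$ satisfies $z^4\le N\mu$. Lemma 6(i) gives

$$d=\big(N-1-u,\ -\operatorname{sign}(v)\,z/3\big),\qquad-g^Td=\mu(N-1-u)^2+\tfrac43z^4.$$

This step ends in $U_{N-1}$ with first coordinate $N-1$. From a point $(j,v)\in U_j$ with $1\le j<N$, the step is $d=(-1,-v)$. So $N$ unit steps lead to the origin.

All these steps are bounded independently of $\mu$. For the step from $U_j$, the quantity $-g^Td=2\,pred$ lies between $\mu^{N+1-j}$ and a constant multiple of it. The next gradient is $O(\mu^{N+2-j})$, and $f$ decreases by $1+O(\mu)$. Thus, for small $\mu$, each unit step satisfies (8), (9) and $\rho_k\ge t_+$. All the values reached are negative, so $F_k=h$ on arrival at the origin.

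*Climb.* Suppose that $x_k=0$. Put $h=F_k$ and $w=\sqrt{\Delta_k^2-1}$, and assume

$$h\le N\mu,\qquad w\ge W,\qquad hw\ge\kappa\mu(N-1).\tag{19}$$

By Lemma 6(ii), $d_k=(-1,\pm w)$ and $-2/(\mu^{N+1}\Delta_k)\le\rho_k<0$. Hence $\rho_k\ge t_-$ for large $W$.

By (18), every trial with $\alpha w\ge\ell+1$ violates (8). Every trial with $1\le\alpha w<\ell+1$ lies in $U_N$ and has a positive directional derivative, so it satisfies (9). If $1\le\alpha w\le\ell$, it also satisfies (8), because

$$\psi(-\alpha)+\beta\alpha\mu^{N+1}\le\alpha\mu(N-1)(1+\alpha+\mu)\le h\,\frac\ell\kappa\Big(1+\frac\ell W+\mu\Big)\le h.$$

Since $\ell=1/\omega_1$, the trial values of $\alpha w$ cannot jump over $[1,\ell]$. The search therefore accepts a point of $U_N$ with $u=-\alpha\le-1/w$. Its value $h'$ satisfies $\mu(N-1)/w\le h'\le h$.

The descent then returns the run to the origin, with reference value $h'$ and radius at least $\kappa\Delta_k$. The new value of $w$ is at least $\kappa w$, so (19) holds again.

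Finally, let $W\ge8\kappa$, and take $x_0\in(-\frac14,-\frac18)\times(1,\ell)$ and $\Delta_0>W+1$. Then $\mu(N-1)/8\le f_0\le N\mu$, so (19) holds at the first visit to the origin. The cycle repeats forever, with $\|g_k\|\ge\mu^{N+1}$. ∎

With halving, doubling and bisection, Theorem 10 applies to every $N\ge3$.

## 5. CONCLUSIONS

Without assumption (4), the memory, weights and R-function of Algorithm 1 cannot be chosen independently. Under (H1)–(H3), with non-decreasing weights and with (13) for critical pairs, the exact requirement is $\sum(1-\eta_k)^r=\infty$. Exact Hessians do not weaken it.

There are three simple safeguards under (H1)–(H3). One may keep $\sup\eta_k<1$, or choose $a\beta_2^N\le1$. One may also cap the radius, in which case Lemma 3 alone gives convergence.

Our negative results concern the uncapped update $\Delta_{k+1}=\mathcal R(\rho_k)\Delta_k$ of [6], and not rules that tie the radius to the step length. We do not claim that the dependence on $\varepsilon$ in Theorem 5(ii) is optimal. It remains open whether a specific quasi-Newton formula for $B_k$ admits a weaker criterion.
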